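# The Exact Regret of Budget-Constrained Action-Centered Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that targets promotions under a budget can learn treatment effects without modeling baseline outcomes, provided it randomizes. Existing guarantees for this problem are $\widetilde O(\sqrt T)$ upper bounds. They do not say how much randomization is needed, which users should receive it, or when.

We answer these questions by computing the local asymptotic minimax regret, including its constant. For any number of priced actions, a hard budget, an arbitrary history-dependent baseline, and a regular decision boundary, it is
$$\Big(\frac{81\pi^2}{32}\,\sigma^4\,\Gamma\,T\Big)^{1/3}+o(T^{1/3}).$$
Here $\sigma^2$ bounds the second moment of the baseline, and $\Gamma$ is an explicit functional of the boundary. The optimal rule randomizes between the two leading actions along a linear ramp, and its accumulated information traces a cycloid in time. It needs no knowledge of the treatment effects or the context distribution.

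We also compute the exact regret of Thompson and farthest-pair selection without a coverage condition. Both are strictly suboptimal. When the baseline is a fixed function of the context, our formula is correct within a universal factor of nine.

## 1 Introduction

A platform with a promotion budget must decide which users receive which offers. What an offer adds is often simple to describe, while what the user would have done without it is complicated and changes over time. Action-centered bandits [2, 3] exploit this difference. They write the outcome as
$$Y_t=\nu_t+z(X_t,A_t)^\top\theta, \tag{1}$$
leave the baseline $\nu_t$ unmodeled, and identify $\theta$ from their own randomization.

Lin, Yang and Mo [1] added a hard budget to this model and proved $\widetilde O(Kd\sqrt T)$ regret for $K$ offers and $d$ features. Their theorem covers a rule that tosses a fair coin between two plausible actions. In their experiments that rule has regret 1285, while a Thompson rule outside the theorem has regret 498. This raises the question of what the best way to randomize is, and what it costs.

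The trade-off is concentrated at the decision boundary. A deterministic decision reveals nothing, because the baseline can absorb any effect. Randomizing users whose two best actions are within $w$ of each other costs order $w^2$ per round and yields information of order $w$. Balancing $Tw^2$ against the estimation loss $1/w$ suggests regret of order $T^{1/3}$. We solve this trade-off exactly, over all learners.

Our contributions are:

(1) A local asymptotic minimax lower bound with an explicit instance-dependent constant, and an algorithm that matches it to any desired accuracy (Theorem 1). The solution specifies the randomization profile, its allocation along the boundary, and its schedule. An offline log of size $o(T^{2/3})$ cannot lower the constant.

(2) The exact regret of top-two rules that randomize on the scale of a confidence width (Theorem 2). These include versions of both selectors in [1].

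(3) A lower bound for fixed baselines, the setting of [1], that matches the upper bound within a factor independent of the dimension, the number of actions and the budget (Theorem 3).

## 2 Related Work

Action-centering is due to Greenewald et al. [2], and Krishnamurthy et al. [3] developed it for adaptively chosen baselines. Later work treats Thompson sampling [4], general effect classes [5] and budgets [1]. For continuously distributed contexts and linear effects, these bounds have order $\sqrt T$. With a fixed arm set, Kim et al. [6] obtain gap-dependent logarithmic regret, and Kim [7] studies best-arm identification. We use the centered least-squares estimator of this literature. We know of no earlier exact regret constant for continuous contexts with an unmodeled baseline.

When the whole reward is linear, a margin condition permits logarithmic regret [8], and greedy selection can suffice [9]. Exact constants are classical for multi-armed bandits [10] and for a one-armed problem with a covariate [11]. Our lower bound uses the van Trees inequality [12], as do [8] and work on dynamic pricing [13]. To get the constant, we split Bayes regret exactly into estimation and randomization losses and put a time-dependent price on information.

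Tie-breaker designs [14, 15] randomize near a given cutoff to balance short-run benefit against precision in a single experiment. Here the boundary is unknown, multidimensional and tied to a budget. Two classical extremal facts reappear in our solution. The ramp is the equality case of Plackett's bound on mean range by standard deviation [16]. The cycloid is the radial Kepler orbit, whose least-action property was studied by Gordon [17].

Our benchmark is the fluid program of bandits with knapsacks [18, 19]. We pace spending by re-solving an empirical dual with the remaining budget, an idea taken from online linear programming [20].

## 3 Problem Setting

### 3.1 Outcomes, Budget and Regret

In round $t\le T$ the learner sees $X_t$ and draws $A_t\in\{a_0,\dots,a_K\}$ from a law $p_t$ that depends on $X_t$ and the observed history $\mathcal H_{t-1}$. It pays $c(X_t,A_t)$ and observes (1). Cumulative spend $S_t$ must satisfy $S_T\le B=\rho T$ almost surely, where $\rho>0$ is fixed. Put
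$$\bar z_t=\sum_a p_t(a)z(X_t,a),\qquad u_t=z(X_t,A_t)-\bar z_t .$$

**Assumption 1 (Contexts and costs).** Contexts are i.i.d. The known features $z(x,a)\in\mathbb R^D$ are bounded, the known costs lie in $[0,c_{\max}]$, and both vanish at the control $a_0$. Under uniformly random actions, $\mathbb E\,u_tu_t^\top\succ0$.

**Assumption 2 (Arbitrary baseline).** Given $(\mathcal H_{t-1},X_t)$, the baseline $\nu_t$ is independent of $A_t$ and satisfies $\mathbb E\nu_t^2\le\sigma^2$ and $\mathbb E e^{|\nu_t|/\sigma}\le C_\nu$, for a fixed $C_\nu\ge3$.

As in [3], the conditional mean of $\nu_t$ may depend on the past. The model of [1] is the case $z(x,a)=e_a\otimes x$, where $\nu_t$ is a fixed function of $X_t$ plus noise, minus any offline baseline prediction.

For $\beta=(\theta,\lambda)$, define the score and the gap
$$s_\beta(x,a)=z(x,a)^\top\theta-\lambda c(x,a),\qquad \Delta_\beta(x,a)=\max_b s_\beta(x,b)-s_\beta(x,a).$$
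By duality [1, Appendix B], the best value of a policy with expected cost at most $\rho$ is
$$\mathrm{OPT}(\theta)=\min_{\lambda\ge0}\big\{\lambda\rho+\mathbb E\max_a s_{(\theta,\lambda)}(X,a)\big\}.$$
Let $\lambda(\theta)$ be the smallest minimizer and $\beta(\theta)=(\theta,\lambda(\theta))$. Expected regret is
$$R_T:=T\,\mathrm{OPT}(\theta)-\mathbb E\sum_t z(X_t,A_t)^\top\theta=\mathbb E\sum_t\Delta_{\beta(\theta)}(X_t,A_t)+\lambda(\theta)\,\mathbb E[B-S_T].\tag{2}$$

### 3.2 The Decision Boundary

Rank the actions at $x$ by $s_\beta$, breaking ties in a fixed order. Let $a_\beta(x)$ be the leader. Let $G_\beta$ and $G'_\beta$ be the gaps of the second and third actions, with $G'_\beta=\infty$ if $K=1$. Let $v_\beta$ and $\gamma_\beta$ be the feature and cost of the leader minus those of the runner-up. Fix a reference instance $\theta_0$ and write $\beta_0=\beta(\theta_0)=(\theta_0,\lambda_0)$.

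**Assumption 3 (Regular boundary).** There is a finite measure $\mu$ on pairs $(v,\gamma)$, invariant under negation, with the following properties. Limits are taken as $(\beta,\alpha)\to(\beta_0,0+)$.

(a) $\mathbb P(G'_\beta\le\alpha)=o(\alpha)$.

(b) $(2\alpha)^{-1}\mathbb E[\chi(v_\beta,\gamma_\beta)\mathbf 1\{G_\beta\le\alpha\}]\to\int\chi\,d\mu$ for every continuous $\chi$.

(c) Let $\Pi$ project onto the range $\mathcal V$ of $\int vv^\top d\mu$, and let $\Pi^\perp=I-\Pi$. For some $C$, almost surely and for all $a$,
$$\|\Pi^\perp(z(X,a)-z(X,a_{\beta_0}(X)))\|\le C\Delta_{\beta_0}(X,a).$$

(d) The budget binds: $\lambda_0>0$ and $\kappa:=\int\gamma^2d\mu>0$.

Thus $\mu$ is the density of marginal users. Part (c) says that directions invisible on the boundary matter little near it. Proposition 7 verifies (a)–(c) for affine effects under simple geometric conditions. Part (b) implies $\mathbb P(G_\beta\le\alpha)=O(\alpha)$ near $\beta_0$, and
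$$\alpha^{-1}\,\mathbb P\big((G_\beta/\alpha,v_\beta,\gamma_\beta)\in\cdot\,\big)\ \longrightarrow\ 2\,dg\,d\mu\tag{3}$$
weakly on bounded ranges of $g\ge0$.

Define
$$\mathcal I(j)=\int j(v)\,vv^\top d\mu,\qquad \ell=\frac1\kappa\int\gamma v\,d\mu,\qquad H=\int(v-\gamma\ell)(v-\gamma\ell)^\top d\mu .$$
For a perturbation $(\delta,l)$ of $\beta$,
$$\|(\delta,l)\|_\mu^2:=\int(v^\top\delta-\gamma l)^2d\mu=\delta^\top H\delta+\kappa(l-\ell^\top\delta)^2 .\tag{4}$$
So $H$ measures the part of an estimation error that the budget price cannot absorb. The boundary complexity and the regret constant are
$$\Gamma=\sup_{Q\in\mathbb R^{D\times D}}\frac{(\operatorname{tr}Q^\top H^{1/2})^4}{\int\|Q^\top v\|^4d\mu},\qquad C^\star=\Big(\frac{81\pi^2}{32}\sigma^4\Gamma\Big)^{1/3},\tag{5}$$
with $0/0=0$. Since $H\preceq\mathcal I(1)$, two applications of Cauchy–Schwarz give $\Gamma\le\operatorname{rank}(H)^2\int d\mu$. Also $\Gamma>0$ unless $H=0$.

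If there is no budget, delete the price and part (d), and put $H=\mathcal I(1)$. All statements and proofs below remain valid.

## 4 Algorithm

### 4.1 Local Randomization

A *profile* is a nonincreasing, compactly supported function $\varphi:[0,\infty)\to[0,\frac12]$ that is positive near zero. The *local rule* with center $\beta$ and width $w(\cdot)$ plays the runner-up with probability $\varphi(G_\beta/w(v_\beta))$ and otherwise plays the leader. Zero width means greedy play. Put
$$m_\varphi=2\int_0^\infty\varphi(1-\varphi)\,dg,\qquad k_\varphi=2\int_0^\infty g\,\varphi(g)\,dg .$$
Our algorithm uses the ramp $\varphi(g)=\frac12(1-g)_+$, for which $m_\varphi=\frac13$ and $k_\varphi=\frac16$.

### 4.2 Boundary Design and Schedule

The allocation along the boundary comes from maximizing the concave quartic
$$F_\epsilon(Q)=2\sigma\operatorname{tr}(Q^\top H^{1/2})-\frac{2}{3\pi^2}\int\|Q^\top v\|^4d\mu-\epsilon^2\|Q\|_F^2 .$$
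Optimizing over the scale of $Q$ shows that $\sup F_0=C^\star$.

The schedule is the cycloid
$$\xi=\frac{2\phi-\sin2\phi}{\pi},\qquad r(\xi)=\sin^2\phi,\qquad 0\le\phi\le\frac\pi2 .$$
We have $d\xi=\frac4\pi\sin^2\phi\,d\phi$ and $r'=\frac\pi2\cot\phi$. Hence $r\asymp\xi^{2/3}$, the derivative $r'$ is decreasing and $O(\xi^{-1/3})$, and
$$\int_0^1\frac1r=2,\qquad\int_0^1(r')^2=\frac{\pi^2}4,\qquad\int_\xi^1\frac1{r^2}=\frac8{\pi^2}r'(\xi).\tag{6}$$

### 4.3 Estimation and Budget Control

Throughout, $h=T^{-1/3}$ and $n=\lceil T^{1/4}\rceil$, and $^+$ denotes the pseudoinverse.

> **Algorithm 1 (Ramp-CBwK).** Inputs: $B$, $T$, $\sigma$ and $\epsilon>0$.
>
> Play $a_0$ in the last $n$ rounds and whenever $B-S_{t-1}<c_{\max}$. Subject to this, play uniformly in the pilot rounds $t\le n$, with $\hat\theta_t=0$. In every other round:
>
> 1. Set $V_t=\sum_{s<t}u_su_s^\top$ and $\hat\theta_t=V_t^+\sum_{s<t}u_s(Y_s-\bar z_s^\top\hat\theta_s)$.
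> 2. Set $\rho_t=(B-S_{t-1})/(T-t+1)$. Let $\lambda_t\ge0$ minimize $\lambda\rho_t+\frac1{t-1}\sum_{s<t}\max_a s_{(\hat\theta_t,\lambda)}(X_s,a)$. Put $\hat\beta_t=(\hat\theta_t,\lambda_t)$.
> 3. If $t=n+1$, form $\hat\mu$ by putting mass $1/(2n^{3/4})$ at $(v_{\hat\beta_t},\gamma_{\hat\beta_t})(X_s)$ for each $s\le n$ with $G_{\hat\beta_t}(X_s)\le n^{-1/4}$. Let $\hat Q$ maximize $F_\epsilon$ computed from $\hat\mu$. Set $\hat j(v)=\frac4{3\pi^2}\|\hat Q^\top v\|^2+\epsilon$.
> 4. Use the ramp with center $\hat\beta_t$ and width $3\eta_t\hat j$, where $\eta_t=h\,r'(t/T)$.

The budget holds on every path.

## 5 Theoretical Analysis

For a given learner, let $\overline R_T(M)$ be the supremum of $R_T$ over $\|\theta-\theta_0\|\le MT^{-1/3}$ and over all baselines satisfying Assumption 2. Assumptions 1–3 are in force throughout.

### 5.1 Main Results

**Theorem 1 (Exact regret).**

(a) We have
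$$\lim_{M\to\infty}\liminf_{T\to\infty}\ \inf_{\text{learners}}T^{-1/3}\,\overline R_T(M)\ge C^\star .$$
This holds even if the learner knows $\theta_0$ and the context distribution, and is given $o(T^{2/3})$ offline observations from a fixed logging policy.

(b) For all sufficiently small $\epsilon$ and every $M$, Algorithm 1 satisfies
$$\limsup_{T\to\infty}T^{-1/3}\,\overline R_T(M)\le C^\star+O(\epsilon),$$
where the implied constant does not depend on $M$.

The next result concerns rules whose width is a confidence width. When no third action is in contention, the selectors of [1] have this form. With a constant elimination radius $g_0$, farthest-pair selection has profile $\frac12\mathbf 1\{g\le g_0\}$. Gaussian Thompson selection at scale $\varsigma$ has profile $\Phi(-g/\varsigma)\mathbf 1\{g\le g_0\}$, where $\Phi$ is the normal distribution function. We run these selectors with our pilot, estimator and price.

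**Theorem 2 (Confidence-width rules).** Replace step 4 by the local rule with any profile $\varphi$ and width $\|v\|_{V_t^{-1}}$. The equation
$$\mathcal I_\varphi=\tfrac32m_\varphi\int\|v\|_{\mathcal I_\varphi^+}\,vv^\top d\mu$$
has a unique positive definite solution on $\mathcal V$. For every $M$,
$$\lim_{T\to\infty}\frac{\overline R_T(M)}{T^{1/3}}=\frac32\sigma^2\operatorname{tr}(H\mathcal I_\varphi^+)+3k_\varphi\operatorname{tr}(\mathcal I(1)\mathcal I_\varphi^+)\ \ge\ \Big(\frac{8k_\varphi}{\pi^2m_\varphi^2}\Big)^{1/3}C^\star .$$

Thompson selection therefore has regret of order $T^{1/3}$ without a coverage condition. However the scale is tuned, these rules lose at least the following factors.

| Profile | $k_\varphi/m_\varphi^2$ | Lower bound on the ratio to $C^\star$ |
|---|---|---|
| Ramp (the best profile) | $3/2$ | $(12/\pi^2)^{1/3}>1.067$ |
| Thompson, as $g_0/\varsigma\to\infty$ | $\pi/2$ | $(4/\pi)^{1/3}>1.083$ |
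| Farthest pair | $2$ | $(16/\pi^2)^{1/3}>1.174$ |

Section 6 shows that under a budget the ratio can be infinite.

**Theorem 3 (Fixed baseline).** Restrict the supremum in $\overline R_T(M)$ to baselines of the form $f(X_t)$ plus i.i.d. Gaussian noise, with $f$ fixed in advance. Then the limit in Theorem 1(a) lies between $C^\star/9$ and $C^\star$.

Theorems 2 and 3 are proved in Appendices C and D. All three proofs use the following lemmas, which are proved in Appendix B. Write $|(\delta,l)|_*=\|\Pi\delta\|+|l|$, and let $\bar c(\beta)=\mathbb E\,c(X,a_\beta(X))$ be the greedy spend.

**Lemma 4 (Boundary expansions).** Fix a profile and a sup-norm compact set $\mathcal W$ of even, continuous, nonnegative functions. Draw $A$ from the local rule with center $\beta=(\theta,\lambda)$ and width $w\in\eta\mathcal W$, and let $u$ be its centered feature. Let $\alpha>0$ satisfy $\alpha\ge\eta+|\beta-\beta_0|_*+|\beta'-\beta_0|_*$. Uniformly as $(\beta,\beta',\alpha)\to(\beta_0,\beta_0,0)$:

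(a) $\mathbb E\Delta_{\beta'}(X,A)=\frac12\|\beta-\beta'\|_\mu^2+k_\varphi\int w^2d\mu+o(\alpha^2)$.

(b) $\mathbb E\,uu^\top=m_\varphi\mathcal I(w)+o(\eta)$ and $\mathbb E\|\Pi^\perp u\|^2=O(\eta\alpha^2)$.

(c) $\mathbb E\,c(X,A)=\bar c(\beta)+o(\eta)$ and $\bar c(\beta)=\rho+\kappa\{\ell^\top(\theta-\theta_0)-(\lambda-\lambda_0)\}+o(\alpha)$.

More crudely, any top-two rule that plays the leader whenever $G_\beta>\eta$ has loss $O(\alpha^2)$, information $O(\eta)$ and spend $\bar c(\beta)+O(\eta)$. It also satisfies the second bound in (b).

**Lemma 5 (Price).** Let $\hat P$ be a context distribution whose greedy spend is uniformly within $e$ of $\bar c$. Let $\lambda\ge0$ minimize $\lambda\rho'+\mathbb E_{\hat P}\max_as_{(\theta,\lambda)}(X,a)$. As $(\theta,\rho',e)\to(\theta_0,\rho,0)$, eventually $|\bar c(\theta,\lambda)-\rho'|\le e$, and
$$\lambda-\lambda_0=\ell^\top(\theta-\theta_0)+o(\|\Pi(\theta-\theta_0)\|)+O(|\rho'-\rho|+e).$$

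**Lemma 6 (Design).** For $\epsilon>0$ let $Q_\epsilon$ maximize $F_\epsilon$. Put $q(v)=\|Q_\epsilon^\top v\|^2$, $\mathcal J=\frac4{3\pi^2}\mathcal I(q)+\epsilon^2I$ and $\psi=\sigma\operatorname{tr}(Q_\epsilon^\top H^{1/2})$. Then
$$\psi=\operatorname{tr}(Q_\epsilon^\top\mathcal JQ_\epsilon)=\sigma^2\operatorname{tr}(H\mathcal J^{-1})\ge\frac4{3\pi^2}\int q^2d\mu .$$
Moreover, $\max F_\epsilon=\psi+\frac2{3\pi^2}\int q^2d\mu$, and this increases to $C^\star$ as $\epsilon\downarrow0$.

### 5.2 Proof of the Lower Bound

Fix a matrix $Q$, and put $q(v)=\|Q^\top v\|^2$ and $\psi=\sigma\operatorname{tr}(Q^\top H^{1/2})$. Fix a continuous $y:[0,1]\to[0,\infty)$, and put $y_t=y(t/T)$ and $\bar y(\xi)=\int_\xi^1y^2$.

*The environment.* Draw $\theta=\theta_0+hZ$, where $Z$ has a smooth density supported in the ball of radius $M$, with finite Fisher information $J$. Given the learner, let
$$\nu_t\sim\mathcal N\big(-\bar z_t^\top(\theta-\theta_0),\ \sigma_T^2\big).$$
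The mean is $O(h)$, so Assumption 2 holds for large $T$ with some $\sigma_T\to\sigma$. Now $Y_t-z(X_t,A_t)^\top\theta_0$ equals $u_t^\top(\theta-\theta_0)$ plus Gaussian noise. Give any offline rows $\mathcal N(0,\sigma_T^2)$ baselines.

*Splitting the loss.* Write $\beta=\beta(\theta)$, and let $\bar\beta_t=(\bar\theta_t,\bar\lambda_t)$ be its posterior mean given $\mathcal H_{t-1}$. By Lemma 5, both lie within $O(h)$ of $\beta_0$. Given $\mathcal H_{t-1}$, the pair $(X_t,A_t)$ is independent of $\theta$, and scores are linear in $\beta$. Therefore
$$\begin{aligned}\mathbb E\Delta_\beta(X_t,A_t)&=\mathbb E\Delta_\beta(X_t,a_{\bar\beta_t}(X_t))+\mathbb E\Delta_{\bar\beta_t}(X_t,A_t)\\&=\tfrac12\mathbb E\|\beta-\bar\beta_t\|_\mu^2+\mathbb E\Delta_{\bar\beta_t}(X_t,A_t)+o(h^2),\end{aligned}\tag{7}$$
by Lemma 4(a) with zero width.

*Estimation loss.* Let $\mathsf S_t$ be the $\theta$-gradient of the log joint density of $(\theta,\mathcal H_{t-1})$. Integration by parts gives $\mathbb E(\bar\theta_t-\theta)\mathsf S_t^\top=I$. Orthogonality of the score increments gives
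$$\mathbb E\,\mathsf S_t\mathsf S_t^\top=h^{-2}J+\sigma_T^{-2}\sum_{s<t}\mathbb E\,u_su_s^\top+o(h^{-2}),$$
where the last term accounts for the offline log. Expand $\mathbb E\|H^{1/2}(\bar\theta_t-\theta)-\sigma_Th^2y_tQ^\top\mathsf S_t\|^2\ge0$ and use (4). With $\psi_0=\sigma^2\operatorname{tr}(Q^\top JQ)$,
$$\mathbb E\|\beta-\bar\beta_t\|_\mu^2\ge h^2(2y_t\psi-y_t^2\psi_0)-h^4y_t^2\sum_{s<t}\mathbb E\,q(u_s)-o(h^2).\tag{8}$$

*Randomization loss.* We claim that, uniformly over learners and $0\le\omega=O(h)$,
$$\mathbb E\Delta_{\bar\beta_t}(X_t,A_t)\ge\omega\,\mathbb E\,q(u_t)-\frac{\omega^2}6\int q^2d\mu-o(h^2).\tag{9}$$
Condition on the history and the context, and rank the actions by $\bar\beta_t$. The conditional mean of $q(u_t)$ is
$$\sum_{a<b}p_t(a)p_t(b)\,q\big(z(X_t,a)-z(X_t,b)\big).$$
Let $p$ be the probability of the runner-up and $p'$ the total probability of lower-ranked actions. The sum is at most $p(1-p)q(v)+Cp'$.

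The event $G'\le C\omega$ has probability $o(h)$, so it contributes $o(h^2)$ to (9). Outside it, the loss from lower-ranked actions exceeds $C\omega p'$. With $w=\omega q(v)$, what remains is
$$pG-wp(1-p)\ \ge\ -\frac{(w-G)_+^2}{4w},$$
with equality at the ramp $p=\frac12(1-G/w)_+$. Integrating by (3) proves (9).

*Pricing information.* Apply (9) in round $s$ with
$$\omega_s=\tfrac12h^4\sum_{t>s}y_t^2=\tfrac h2\big(\bar y(s/T)+o(1)\big).$$
When (7) is summed using (8) and (9), all the terms $\mathbb E\,q(u_s)$ cancel. The last term of (2) is nonnegative and $Th^2=T^{1/3}$. Hence
$$\liminf_T\inf_{\text{learners}}\frac{\overline R_T(M)}{T^{1/3}}\ge\psi\int_0^1y-\frac{\psi_0}2\int_0^1y^2-\frac1{24}\int_0^1\bar y^2\int q^2d\mu .$$
Take $y=\min(1/r,N)$. As $M\to\infty$ we can dilate the prior so that $\psi_0\to0$. Then let $N\to\infty$. By (6), the right side tends to
$$2\psi-\frac2{3\pi^2}\int q^2d\mu=F_0(Q).$$
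Taking the supremum over $Q$ proves Theorem 1(a). ∎

### 5.3 Proof of the Upper Bound

Write $L=\log T$, $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal H_{s-1}]$, $c_s=c(X_s,A_s)$ and $\delta_t=\hat\theta_t-\theta$. The notation $\widetilde O$ hides powers of $L$. All error terms are uniform over rounds and over the environments in $\overline R_T(M)$. With $q$ from Lemma 6, put
$$j=\tfrac4{3\pi^2}q+\epsilon,\qquad\mathcal I=\mathcal I(j),\qquad N_t=T^{2/3}r(t/T)\asymp t^{2/3}.$$
The matrix $\mathcal I$ is positive definite on $\mathcal V$.

**Step 1: concentration.** The normal equations give
$$V_t\delta_t=\sum_{s<t}u_s\zeta_s,\qquad\zeta_s=\nu_s-\bar z_s^\top\delta_s .$$
Let $W_t$ be this sum with the post-pilot terms having $\|\delta_s\|>1$ removed. It is a martingale. It remains one if the terms with $|\nu_s|>3\sigma L$ are also removed, since $\nu_s$ is conditionally independent of $A_s$.

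There is an event $\mathcal E$ of probability $1-O(T^{-2})$ on which the following hold.

- All $|\nu_s|\le3\sigma L$.
- For every $t\ge n$, the empirical greedy spend over $t$ contexts is within $O(\sqrt{L/t})$ of $\bar c$, uniformly in $\beta$. The same bound holds for averages of monomials of degree at most four in $(v_\beta,\gamma_\beta)$ times $\mathbf 1\{G_\beta\le n^{-1/4}\}$. This is the standard VC bound [21]: each function is a finite sum of fixed bounded functions times indicators defined by boundedly many linear inequalities in $\beta$.
- Each martingale listed next is at all times $O(\sqrt{L\mathsf v}+bL)$, where $\mathsf v$ is its predictable variation and $b$ bounds its increments. This is Freedman's inequality [22] with a union bound over dyadic values of $\mathsf v$.

We work in an orthonormal basis adapted to $\mathcal V\oplus\mathcal V^\perp$. The martingales are the coordinates of the truncated $W_t$, the sum $\sum_s(c_s-\mathbb E_sc_s)/(T-s)$, and the entries of $\sum_s(u_su_s^\top-\mathbb E_su_su_s^\top)$, taken separately over pilot and later rounds.

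**Step 2: localization.** We show by induction that on $\mathcal E$, for large $T$ and $n<t\le T-n$,
$$\|\hat\beta_t-\beta_0\|\le T^{-1/20},\qquad B-S_{t-1}\ge c_{\max},\qquad\sum_{n<s\le t}\mathbb E_s\|\Pi^\perp u_s\|^2\le T^{1/20}.\tag{10}$$
Once the first inequality holds at $t=n+1$, the moments of $\hat\mu$ up to degree four converge to those of $\mu$. Strong concavity then gives $\hat Q=Q_\epsilon+o(1)$, so $\hat j=j+o(1)$. Now assume (10) at all earlier times.

For the budget, note that $\rho_{s+1}-\rho_s=(\rho_s-c_s)/(T-s)$ and $\eta_s=O(s^{-1/3})$. After the pilot, Lemmas 4(c) and 5 give $\mathbb E_sc_s-\rho_s=\widetilde O(s^{-1/2})+o(s^{-1/3})$. The pilot changes $\rho_t$ by $O(n/T)$. Summing,
$$e_t:=|\rho_t-\rho|+\sqrt{L/t}\le\widetilde O\big(t^{-1/2}+(T-t+1)^{-1/2}\big)+o(h)\log\frac{3T}{T-t+1}.\tag{11}$$

For the information, let $P_t=\sum_{n<s<t}u_su_s^\top$. Lemma 4(b), the induction hypothesis and Step 1 give
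$$P_t=N_t\mathcal I+o(t^{2/3})+O(n^{2/3}),\qquad\|\Pi^\perp P_t\Pi^\perp\|=O(T^{1/20}).$$
The eigenvalues of the pilot Gram matrix have order $n$. The inequality $(a+b)^2\ge a^2/2-b^2$ therefore yields
$$V_t\succeq c_1nI+\tfrac12\Pi P_t\Pi\succeq c_2(nI+t^{2/3}\Pi)\tag{12}$$
for constants $c_1,c_2>0$. Step 1 also gives $\|\Pi W_t\|=\widetilde O(\sqrt{n+t^{2/3}})$ and $\|\Pi^\perp W_t\|=\widetilde O(\sqrt n)$. Since $V_t\delta_t=W_t$, we get $\|\delta_t\|_{V_t}=\widetilde O(1)$. With Lemma 5,
$$\|\delta_t\|=\widetilde O(n^{-1/2}),\qquad|\hat\beta_t-\beta_0|_*=\widetilde O\big(t^{-1/3}+(T-t+1)^{-1/2}\big).\tag{13}$$

Both bounds are $\widetilde O(T^{-1/12})$, which proves the first part of (10). The second part follows from (11). By Lemma 4(b), the sum in the third part is
$$\sum_s\widetilde O\big(s^{-1/3}(s^{-2/3}+(T-s+1)^{-1})\big)=\widetilde O(1).$$
This closes the induction. The derivation of (11) also applies at $t=T-n+1$, so $B-S_T=O(n)$ on $\mathcal E$.

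**Step 3: the exact variance.** On $\mathcal E$, Cauchy–Schwarz gives
$$\|\Pi V_t\Pi^\perp\|=O(n+t^{1/3}T^{1/40}).\tag{14}$$
Let $t\ge T^{3/4}$. Then $\Pi V_t\Pi^\perp\delta_t=o(t^{1/3})$ by (13) and (14), and $\Pi V_t\Pi=N_t(\mathcal I+o(1))$. Projecting the normal equations onto $\mathcal V$ gives
$$\Pi\delta_t=N_t^{-1}(\mathcal I^++o(1))\Pi W_t+o(t^{-1/3}).$$
The conditional covariances of the increments of $W_t$ are always bounded. On $\mathcal E$, after the pilot, they are at most $(\sigma^2+o(1))\mathbb E_su_su_s^\top$, by conditional independence. Hence $\mathbb E\,W_tW_t^\top\preceq\sigma^2N_t\mathcal I+o(t^{2/3})I$. As $H=\Pi H\Pi$,
$$\mathbb E[\mathbf 1_{\mathcal E}\,\delta_t^\top H\delta_t]\le\frac{\sigma^2\operatorname{tr}(H\mathcal I^+)}{N_t}+o(t^{-2/3}),\qquad\mathbb E[\mathbf 1_{\mathcal E}\|\Pi\delta_t\|^2]=O(t^{-2/3}).\tag{15}$$

**Step 4: summation.** Applying Lemma 5 to both $\lambda_t$ and $\lambda(\theta)$ gives
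$$\lambda_t-\lambda(\theta)-\ell^\top\delta_t=o(\|\Pi\delta_t\|+h)+O(e_t).$$
By Lemma 4(a) and (4), on $\mathcal E$,
$$\mathbb E_t\Delta_{\beta(\theta)}(X_t,A_t)=\tfrac12\delta_t^\top H\delta_t+\tfrac32\eta_t^2\int j^2d\mu+o(\|\Pi\delta_t\|^2+t^{-2/3})+O(e_t^2).$$
By (11), $\sum_te_t^2=o(T^{1/3})$. The rounds before $T^{3/4}$, the last $n$ rounds, the unspent budget and the event $\mathcal E^c$ together contribute $\widetilde O(T^{1/4})$ to (2). Using (15) and (6),
$$\limsup_TT^{-1/3}\,\overline R_T(M)\le\sigma^2\operatorname{tr}(H\mathcal I^+)+\frac{3\pi^2}8\int j^2d\mu .$$
For small $\epsilon$ we have $\epsilon\,\mathcal I(1)\succeq\epsilon^2\Pi$, so the first term is at most $\psi$ from Lemma 6. That lemma also bounds $\int q^2d\mu$ uniformly in $\epsilon$, so the second term is $\frac2{3\pi^2}\int q^2d\mu+O(\epsilon)$. The total is at most $C^\star+O(\epsilon)$, which proves Theorem 1(b). ∎

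## 6 A Worked Example

Take one promotion of unit cost. Let $x$ be uniform on the unit ball of $\mathbb R^m$, let the uplift be a nonconstant affine function of $x$, and let the budget bind. Write $p_\star$ for the density of the uplift at the price $\lambda_0$. Write $x_\perp$ for the component of $x$ orthogonal to the uplift gradient.

On the boundary, $v-\gamma\ell=\pm(0,x_\perp)$, and $x_\perp$ is uniform on an $(m-1)$-dimensional ball. By rotational symmetry, a multiple of the projection onto these coordinates satisfies the first-order condition for $F_0$. Substituting in (5) gives
$$\Gamma=\frac{(m-1)^3(m+3)}{(m+1)^2}\,p_\star .$$
For large $m$ the regret is therefore about $2.92\,(\sigma^4m^2p_\star T)^{1/3}$.

The optimal width is proportional to $\|x_\perp\|^2$. The average marginal user is not randomized at all. Such a user is informative only about the overall level of uplift, which the price absorbs. Confidence-width rules still pay to learn that level. For $m=1$, the optimal regret is $o(T^{1/3})$, whereas the constant in Theorem 2 is positive.

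## 7 Conclusion

We have determined the first-order cost of learning budgeted treatment decisions without a baseline model. The optimal design consists of a linear ramp, a quadratic width along the boundary, and a cycloidal schedule. One third of its regret comes from randomization and two thirds from estimation error.

The results are asymptotic at a fixed regular instance and a fixed budget rate. They do not replace the distribution-free $\sqrt T$ bounds, and we have not tested finite-horizon performance. For a fixed baseline we obtain the constant only within a factor of nine. There, comparisons across rounds carry additional information, and the exact value remains open.

## Ethical Considerations

The optimal rule experiments on users whose two best actions have nearly equal budget-adjusted value to the platform. Those users need not be indifferent between the actions. The rule also randomizes atypical marginal users most often, so a deployment should check which groups bear that burden.

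## Appendix

### A Regularity of the Affine Model

**Proposition 7.** Let $X=(1,x)$, where $x$ has a bounded, compactly supported density $p$. Let $z(X,a)=e_a\otimes X$ with $e_{a_0}=0$, and let costs depend only on the action. Suppose that at $\beta_0$:

- the tie sets of the pairs of actions are distinct hyperplanes;
- $p$ is continuous at almost every point of each of these hyperplanes;
- whenever two actions tie for the lead somewhere on the support, the facet on which they do so has positive $p$-weighted area.

Then Assumption 3(a)–(c) holds.

*Proof.* If $G'_\beta\le\alpha$, then $x$ lies in two slabs of width $O(\alpha)$ near distinct hyperplanes. Within the support, their intersection has volume $O(\alpha^2)$. This gives (a).

For (b), integrate along the normal to each hyperplane. Triple ties have zero area, so dominated convergence applies. The limit $\mu$ is the symmetrized image of $p\,d(\text{area})$ on the facets, with each facet divided by the norm of the gradient of its score difference.

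For (c), consider a leader $a$ and another action $b$. If they share a facet, then $\mathcal V$ contains $(e_a-e_b)\otimes(1,x')$ for every $x'$ on their tie hyperplane. The distance from $x$ to that hyperplane is proportional to $\Delta_{\beta_0}(x,b)$. If they share no facet, compactness bounds this gap away from zero. ∎

### B Proofs of the Lemmas

*Proof of Lemma 4.* By Assumption 3(c),
$$\Delta_{\beta_0}(x,a)\le\Delta_\beta(x,a)+C|\beta-\beta_0|_*+C\|\beta-\beta_0\|\,\Delta_{\beta_0}(x,a).$$
Near $\beta_0$ the last term can be absorbed on the left. Apply this to $a$ and to $a_\beta$, and use Assumption 3(c) again:
$$\|\Pi^\perp(z(x,a)-z(x,a_\beta))\|\le C\big(\Delta_\beta(x,a)+|\beta-\beta_0|_*\big).\tag{16}$$
Consequently
$$s_{\beta'}(x,a_\beta)-s_{\beta'}(x,a)=(1+o(1))\Delta_\beta(x,a)+O(\alpha).$$
So $\Delta_\beta(x,a_{\beta'})\le C\alpha$. The loss $\Delta_{\beta'}(X,A)$ is therefore $O(\alpha)$ and vanishes unless $G_\beta\le C\alpha$. Together with (16) and $\mathbb P(G_\beta\le\alpha)=O(\alpha)$, this proves the crude bounds and the second bound in (b).

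It suffices to prove the expansions along subsequences on which $w/\alpha\to\bar w$ uniformly and $(\Pi(\theta'-\theta),\lambda'-\lambda)/\alpha\to(\delta,l)$. Put $g=G_\beta/\alpha$ and $e=v^\top\delta-\gamma l$. By Assumption 3(a) we may discard the event $G'_\beta\le C\alpha$.

For bounded $g$, (16) shows that the $\beta'$-score of the leader minus that of the runner-up is $\alpha(g+e+o(1))$. Hence, by (3) and almost-everywhere continuity of $\varphi$,
$$\alpha^{-2}\,\mathbb E\Delta_{\beta'}(X,A)\to2\int\!\!\int_0^\infty\big[(g+e)_-+\varphi(g/\bar w)(g+e)\big]dg\,d\mu=\int\big[\tfrac12e^2+k_\varphi\bar w^2\big]d\mu .$$
The cross term vanishes because $e$ is odd, $\bar w$ is even and $\mu$ is symmetric. This is (a).

Let $p$ be the runner-up probability. Then $\mathbb E[uu^\top\mid X]=p(1-p)vv^\top$, and the change from greedy spend is $-p\gamma$. Applying (3) at scale $\eta$, and symmetry, gives the first claims of (b) and (c).

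Finally, ties have probability zero and $\lambda_0>0$, so dual optimality gives $\bar c(\beta_0)=\rho$. Taking $\beta'=\beta_0$ above,
$$\frac{\bar c(\beta)-\rho}\alpha\to2\int\!\!\int_0^\infty\gamma\,\mathbf 1\{g+e<0\}\,dg\,d\mu=-\int\gamma e\,d\mu .$$
This is the second claim of (c). ∎

*Proof of Lemma 5.* The objective is convex. At every price, $\rho'$ minus the greedy spend under $\hat P$ is a subgradient. Put $\delta=\theta-\theta_0$, and note that $\ell\in\mathcal V$. Fix $\epsilon'>0$ and take any $d\to0$ with
$$d>\epsilon'\|\Pi\delta\|+2(|\rho'-\rho|+e)/\kappa .$$
By Lemma 4(c),
$$\bar c(\theta,\lambda_0+\ell^\top\delta\pm d)=\rho\mp\kappa d+o(d).$$
So the subgradient is eventually negative at the left point and positive at the right point. The minimizer lies between them, which proves the expansion.

The subgradient is nonpositive just left of the minimizer and nonnegative just right of it. Since ties have probability zero near $\beta_0$, the function $\bar c$ is continuous there. Hence $|\bar c(\theta,\lambda)-\rho'|\le e$. ∎

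*Proof of Lemma 6.* The first-order condition is $\mathcal JQ_\epsilon=\sigma H^{1/2}$. It gives both trace identities, and therefore
$$\psi=\frac4{3\pi^2}\int q^2d\mu+\epsilon^2\|Q_\epsilon\|_F^2 .$$
Substituting into $F_\epsilon$ gives the stated maximum. Since $F_\epsilon\uparrow F_0$ pointwise, the maxima increase to $\sup F_0=C^\star$. ∎

### C Proof of Theorem 2

On positive definite matrices on $\mathcal V$, use the complete metric
$$d(U,U')=\min\{a\ge0:e^{-a}U\preceq U'\preceq e^aU\}.$$
The map $\Psi(U)=\frac32m_\varphi\int\|v\|_{U^+}vv^\top d\mu$ reverses order and is homogeneous of degree $-\frac12$. It therefore contracts $d$ by a factor of two and has a unique fixed point $\mathcal I_\varphi$.

We now follow Section 5.3. Step 1 is unchanged. Put $n_t=n+t^{2/3}$ and $\Sigma_t=\Pi V_t\Pi$.

*Localization.* For a large constant $\Lambda$, add to the induction hypothesis (10) the bounds
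$$\Lambda^{-1}n_s\Pi\preceq\Sigma_s\preceq\Lambda n_s\Pi .$$
The first inequality of (12) gives $V_s\succeq c_3(nI+\Sigma_s)$, with $c_3$ independent of $\Lambda$. Also $\Pi V_s^{-1}\Pi\succeq\Sigma_s^+$. So $w_s^\circ(v):=\|\Pi v\|_{V_s^{-1}}$ satisfies
$$(\Lambda n_s)^{-1/2}\|\Pi v\|\le w_s^\circ(v)\le C(\Lambda/n_s)^{1/2}\|\Pi v\| .$$
By (16), the actual width differs from $w_s^\circ$ by at most $Cn^{-1/2}(G+|\hat\beta_s-\beta_0|_*)$. Thus randomization occurs only when
$$G=O\big(n_s^{-1/2}+n^{-1/2}|\hat\beta_s-\beta_0|_*\big).$$

For $s\le T-\sqrt T$, bound (13) shows that the two widths differ by $o(n_s^{-1/2})$ in this range. The proof of Lemma 4 uses only the limit of the rescaled width. So the lemma applies with width $w_s^\circ$ and $\eta=n_s^{-1/2}\le s^{-1/3}$.

For $s>T-\sqrt T$, randomization requires $G\le T^{-1/20}(T-s+1)^{-1/2}$. By the crude bounds of Lemma 4, these rounds add $\widetilde O(1)$ regret and $O(T^{1/4})$ information. They add $\widetilde O(1)$ to the sum in (10) and move $\rho_t$ by $o((T-t+1)^{-1/2})$. Hence (11) is unchanged.

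Since $n+\sum_{n<s<t}n_s^{-1/2}\asymp n_t$, summing Lemma 4(b) gives
$$c_4\Lambda^{-1/2}n_t\Pi\preceq\Sigma_t\preceq c_5\Lambda^{1/2}n_t\Pi ,$$
with $c_4,c_5>0$ independent of $\Lambda$. For large $\Lambda$ this recovers the added hypothesis. Then (12)–(14) and (10) follow as before.

*Convergence of the information.* For $\sqrt T\le s\le T-\sqrt T$, the Schur complement formula and (14) give $\Pi V_s^{-1}\Pi=\Sigma_s^++o(s^{-2/3})$. Therefore
$$\mathbb E_su_su_s^\top=\tfrac23s^{-1/3}\big(\Psi(s^{-2/3}\Sigma_s)+o(1)\big).$$
Let $d_k$ be the limit superior, as $T\to\infty$, of the largest value of $d(t^{-2/3}\Sigma_t,\mathcal I_\varphi)$ over environments, outcomes in $\mathcal E$, and $t\ge\sqrt T L^k$. Localization gives $d_0<\infty$.

For $t\ge\sqrt TL^{k+1}$, the rounds before $\sqrt TL^k$ contribute $o(t^{2/3})$. Summing the last display and using the contraction gives $d_{k+1}\le d_k/2$. So $\Sigma_t=t^{2/3}(\mathcal I_\varphi+o(1))$ uniformly for $t\ge T^{3/4}$.

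*Regret.* Steps 3 and 4 now apply with $N_t=t^{2/3}$ and $\mathcal I=\mathcal I_\varphi$. Up to terms summing to $o(T^{1/3})$, the expected loss in round $t$ is at most
$$t^{-2/3}\Big[\tfrac12\sigma^2\operatorname{tr}(H\mathcal I_\varphi^+)+k_\varphi\operatorname{tr}(\mathcal I(1)\mathcal I_\varphi^+)\Big].$$
For i.i.d. $\mathcal N(0,\sigma^2)$ baselines, the covariance bound in Step 3 is an asymptotic equality. Moreover $\mathbb E[\mathbf 1_{\mathcal E^c}\|W_t\|^2]=O(1)$, because $\mathbb E\|W_t\|^4=O(T^2)$. The bound is therefore attained, and summing over $t$ gives the stated limit.

*Comparison with $C^\star$.* Put $j=\frac32m_\varphi\|v\|_{\mathcal I_\varphi^+}$, so that $\mathcal I_\varphi=\mathcal I(j)$. Let $a=\operatorname{tr}(H\mathcal I_\varphi^+)$ and $b=\int j^2d\mu$. The limit equals
$$\tfrac32\sigma^2a+\frac{4k_\varphi}{3m_\varphi^2}\,b .$$
By Cauchy–Schwarz,
$$(\operatorname{tr}Q^\top H^{1/2})^2\le a\int j\,\|Q^\top v\|^2d\mu\le a\Big(b\int\|Q^\top v\|^4d\mu\Big)^{1/2}.$$
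Hence $a^2b\ge\Gamma$. The inequality $x+y\ge3(x^2y/4)^{1/3}$ completes the proof. ∎

### D Proof of Theorem 3

The upper bound follows from Theorem 1(b). For the lower bound, follow Section 5.2 with the fixed baseline
$$f(x)=-z(x,a_{\beta_0}(x))^\top(\theta-\theta_0).$$
Equation (7) is unchanged. Inequality (8) holds with $u_s$ replaced by $\tilde u_s=z(X_s,A_s)-z(X_s,a_{\beta_0}(X_s))$.

To replace (9), rank the actions by $\bar\beta_t$. Put $w=\omega q(v)$ and $e=v^\top(\bar\theta_t-\theta_0)-\gamma(\bar\lambda_t-\lambda_0)$. Outside the negligible event $G'\le Ch$, the action $a_{\beta_0}$ is the runner-up when $G<e$ and the leader when $G>e$. So for every action,
$$\omega q(\tilde u_t)-\Delta_{\bar\beta_t}(X_t,A_t)\le w\,\mathbf 1\{G\le e\}+(w-G)_+\mathbf 1\{G>e\}.$$
Integrate over $G\ge0$ and add the results for $e$ and $-e$. This gives
$$w|e|+\tfrac12(w-|e|)_+^2+\tfrac12w^2\le w^2+\tfrac12e^2 .$$
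By (3) and the symmetry of $\mu$,
$$\mathbb E\Delta_{\bar\beta_t}(X_t,A_t)\ge\omega\,\mathbb E\,q(\tilde u_t)-\omega^2\int q^2d\mu-\tfrac12\mathbb E\|\bar\beta_t-\beta_0\|_\mu^2-o(h^2).$$
Orthogonality of conditional expectation, Lemma 5 and (4) give
$$\mathbb E\|\bar\beta_t-\beta_0\|_\mu^2=h^2\,\mathbb E[Z^\top HZ]-\mathbb E\|\beta-\bar\beta_t\|_\mu^2+o(h^2).$$

Take $y$ constant and $\omega_s=h^4y^2(T-s)$. The information terms again cancel, leaving
$$\liminf_T\inf_{\text{learners}}\frac{\overline R_T(M)}{T^{1/3}}\ge2y\psi-y^2\psi_0-\tfrac12\mathbb E[Z^\top HZ]-\frac{y^4}3\int q^2d\mu .$$
Choose $Q=Q_\epsilon$ and $y=\frac25$. As $M\to\infty$, let the law of $Z$ approach the centered Gaussian with precision $\frac74\sigma^{-2}\mathcal J$, in both second moment and Fisher information. Smooth cutoffs achieve this. By Lemma 6, the limit of the right side is at least
$$\Big(\frac45-\frac7{25}-\frac27-\frac{4\pi^2}{625}\Big)\psi\ \ge\ \frac\psi6\ \ge\ \frac19\max F_\epsilon .$$
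Letting $\epsilon\downarrow0$ gives $C^\star/9$. ∎
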